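# Nested Arithmetic Is Exponentially Hard for Linear RNNs Unless the Modulus Is a Power of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative eigenvalues and non-diagonal transitions allow linear recurrent neural networks (LRNNs) to simulate finite automata, which has raised the hope that they can also evaluate code. We determine the cost of a basic instance of that task: arithmetic expressions modulo $m$ with brackets nested to depth $D$. If $m$ is not a power of two, the largest depth that $L$ layers of state dimension $N$ can evaluate is $\Theta(L\log N)$. Constant-depth LRNNs therefore need a state of exponential size for a task that takes $O(D)$ bits of memory. The lower bound is unconditional and covers all transition matrices, including dense and unstable ones. It holds in logarithmic precision with arbitrary decoders, and for bounded real states with continuous decoders. If $m$ is a power of two, constantly many layers of dimension $O(D^2)$ suffice in logarithmic precision. Parallelism is not the cause of the barrier: one layer of dimension $2D+4$ solves the task for every $m$ if its state wraps around modulo $m$, and this layer is still a parallel scan.

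## 1 Introduction

LRNNs such as Mamba (Gu & Dao, 2024) and DeltaNet (Schlag et al., 2021) update their state by an affine map, so they can be trained in parallel along the sequence. Their expressivity has been improved by enlarging the set of transition matrices. Grazzi et al. (2025) showed that negative eigenvalues enable parity, and that products of generalized Householder matrices recognize every regular language.

One motivation for this program is the evaluation of nested structures in code, where progress has been much smaller. In the experiments of Grazzi et al., negative eigenvalues raise DeltaNet's scaled accuracy on arithmetic modulo 5 from 0.314 to 0.971. With brackets, the accuracy reaches only 0.260, and their theory does not cover this task. Dubinin et al. (2026) report a similar gap for block-diagonal models.

Unrestricted nesting defeats any recurrent model that runs out of memory, so we bound the nesting depth by $D$. The task is then regular and needs $O(D)$ bits. *Is there any family of transition matrices with which a few layers of size polynomial in $D$ can solve it?*

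Our *contributions* are the following.

1. For $m$ not a power of two, we prove that there is none: an LRNN must satisfy $L\log(N+1)=\Omega(D)$ (Theorem 1). This is tight (Theorem 4).
2. For bounded networks whose transitions have norm at most one, the number of layers must exceed $D$ at any width (Theorem 2).
3. We show that reducing the state modulo $m$ removes the barrier and preserves the parallel scan (Theorem 3).
4. We give a constant-depth, polynomial-size solution when $m$ is a power of two (Theorem 5), which completes the classification in logarithmic precision.

## 2 Related Work

**Linear RNNs.** DeltaProduct solves every finite group word problem in at most four layers (Siems et al., 2025), and Complex KDA in three (Siems et al., 2026). With expansive transitions, four layers simulate any finite automaton (Peng et al., 2025) or any weighted automaton (Merrill et al., 2026). These simulations use a coordinate for each automaton state, which is exponentially many for the stack automaton of our task. Sarrof et al. (2024) avoid this cost for bracket *matching*, using two layers of width $O(D)$. We show that it is unavoidable for *evaluation*.

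**Expressivity Results.** Most known limitations depend on the structure of the transitions, such as their spectrum (Sarrof et al., 2024; Grazzi et al., 2025) or diagonality (Merrill et al., 2024; Shakerinava et al., 2026). Two results cover arbitrary matrices and are closest to ours. Merrill et al. (2026) place LRNNs in $\mathsf{PNC}^1$, which conditionally separates them from nonlinear RNNs. Zubić et al. (2026) prove unconditional bounds for function composition, using the fact that a layer's action on a block of tokens has a short description. Neither argument gives our bound: the task is regular, and by Theorem 3 each block has a description of $O(D^2)$ bits.

Our induction makes one layer at a time uninformative, as do the parity proofs of Sarrof et al. and Grazzi et al. The inductive step is new. We credit the classical tools it uses where they appear.

## 3 Background

### 3.1 Linear Recurrent Neural Networks

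We use the model of Grazzi et al. with the state flattened to a vector. A layer computes

$$h_t=A(x_t)h_{t-1}+B(x_t),\qquad \hat y_t=\mathrm{dec}(h_t,x_t),\qquad h_t\in\mathbb R^N. \tag{1}$$

The first layer reads tokens, and each later layer reads the outputs of the previous one. The *state dimension* $N$ counts the real coordinates of all heads of a layer. The dimensions of $x_t$ and $\hat y_t$ are unrestricted. The recurrence is evaluated exactly, in one of two regimes.

* A **log-precision** network has rational states whose numerators and denominators have $O(\log n)$ bits on inputs of length at most $n$, as in Merrill et al. (2026). The functions $A$, $B$ and $\mathrm{dec}$ are arbitrary.
* A **bounded** network has real states that stay in a bounded set, and $A$, $B$ and $\mathrm{dec}$ are continuous.

The first regime allows counters. The second allows decay gates and irrational rotations. It also contains *finite precision* networks, in which all quantities range over a finite set, because a function on a finite set extends continuously.

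### 3.2 Nested Arithmetic

Fix $m\ge2$. A *factor* is a digit in $\{0,\dots,m-1\}$ or an expression in brackets. A *term* is a sequence of factors joined by $*$. An *expression* is a sequence of terms joined by $+$ or $-$. Its *depth* is the largest number of simultaneously open brackets.

A network **evaluates depth $D$** if, after reading any expression of depth at most $D$ followed by "=", it outputs the value modulo $m$ to within $1/3$. The conditions on the states are required only on prefixes of such inputs, which we call *valid*.

The standard algorithm keeps two registers in $\mathbb Z_m$ for each level $i\in\{0,\dots,D\}$: the sum $S_i$ of the finished terms and the product $P_i$ in the current term. It starts from $(S_0,P_0)=(0,1)$. At level $i$ it performs

$$\begin{aligned}
&\text{digit } d:\ P_i\leftarrow dP_i, &&\text{“}\pm\text{”}:\ (S_i,P_i)\leftarrow(S_i+P_i,\pm1),\\
&\text{“(”}:\ (S_{i+1},P_{i+1})\leftarrow(0,1), &&\text{“)”}:\ P_{i-1}\leftarrow P_{i-1}(S_i+P_i).
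\end{aligned}\tag{2}$$

The answer is $S_0+P_0$.

## 4 Theoretical Analysis

### 4.1 Limitations of LRNNs with Arbitrary Transitions

**Theorem 1 (Nested Arithmetic).** *There is an absolute constant $C$ with the following property. Suppose that $m$ is not a power of two and $D\ge CL\log(N+1)$.*

1. *No log-precision LRNN with $L$ layers and state dimension $N$ evaluates depth $D$. More precisely, if such a network is correct up to length $n$, and has rational states of $b\ge2$ bits on valid prefixes up to length $n$, then $b\ge n^{c}$ for some $c=c(L,N,m)>0$.*
2. *No bounded LRNN with $L$ layers and state dimension $N$ evaluates depth $D$.*

Part 1 remains true if the functions in (1) depend on the position and on $n$.

To see the difficulty, take an odd prime $p\mid m$ and suppose that a layer adds $x$ to a running sum by rotating its state through $2\pi x/p$. In the expression $\cdots+(x)*z$, the sign $z=\pm1$ arrives after $x$ has been computed. The layer must therefore prepare both rotations, which suggests that it needs twice as many dimensions inside the bracket as outside. The next result proves that a constant factor is lost over any two levels, whatever orthogonal encoding is used.

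**Proposition 1 (Rank Loss).** *There is an absolute constant $\eta>0$ with the following property. Let $g,U_\pm,V,U'_\pm,V'$ be real $\rho\times\rho$ matrices, with $g$ orthogonal. Suppose that*

$$s_z(x)=I+U_z(g^x-I)V$$

*is orthogonal for all $x\in\mathbb Z$ and $z=\pm$. Put $X_z=s_z(1)$ and $Y_z=s_z(2)$, and suppose that*

$$s'_z(h)=I+U'_z(h-I)V'$$

*is orthogonal for $z=\pm$ and all $h$ in the group generated by $X_\pm,Y_\pm$. Let*

$$\mathcal L=\{X_\pm,\ Y_\pm,\ X_+Y_+^{-1},\ X_-Y_-^{-1},\ X_+^{-1}X_-\}.$$

*Then $\operatorname{rank}(Z-I)\le(1-\eta)\rho$ for at least one matrix $Z$ among*

$$s'_z(h)\quad(h\in\mathcal L,\ z=\pm)\qquad\text{and}\qquad s'_+(X_+)^{-1}s'_-(X_+). \tag{3}$$

The proofs are in Appendix B. Inside a long sum, limited precision forces a layer to act through a group whose eigenvalues all have modulus one. Proposition 1 then reduces the number of eigenvalues different from 1 geometrically, so none remain after $O(\log N)$ levels. The layer's action now depends polynomially on $x$, and one long product yields two expressions of different values that it cannot distinguish. These expressions serve as the digits for the next layer.

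Grazzi et al. keep the norm of their transitions at most one for stability. Under this constraint, width does not help at all.

**Theorem 2 (Non-Expansive Transitions).** *Let $m\ge2$. A bounded LRNN with $\|A(x)\|_2\le1$ in every layer evaluates depth $D$ only if $L>D$.*

The proof in Appendix B.5 shows that such a layer acts on the value of a bracket in the same way for every multiplier that follows it.

**Discussion.** Earlier obstructions to state-tracking were removed by admitting more matrices. Theorem 1 already admits all of them. Since (2) uses only addition and multiplication, the obstruction is also unrelated to non-solvable groups such as $S_5$.

### 4.2 Allowing the State to Wrap Around

Consider integer-valued $A$ and $B$, and replace the update in (1) by

$$h_t=\big(A(x_t)h_{t-1}+B(x_t)\big)\bmod m. \tag{4}$$

Affine maps modulo $m$ are closed under composition, so (4) is computed by the same parallel scan as (1).

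**Theorem 3 (Wrap-Around States).** *For every $m$ and $D$, one layer of the form (4) with $N=2D+4$ evaluates depth $D$. Without the reduction modulo $m$, the same layer works with integer states of $O(n)$ bits.*

The construction in Appendix C.1 multiplies each register in advance by the pending multipliers of the enclosing brackets. It is a streaming form of the classical conversion of formulas into matrix products (Valiant, 1979). Together, Theorems 1 and 3 show that the exponential cost comes from computing in characteristic zero with short numbers.

### 4.3 Expressivity of Real LRNNs

**Theorem 4 (Matching Construction).** *For all $m\ge2$, $L\ge2$ and $k\ge1$, a finite precision LRNN with integer states, $L$ layers and $N=m^{2k}$ evaluates depth $(L-1)k-1$. With transitions of norm at most one, $1+2^{m^2}(D+1)$ layers evaluate depth $D$.*

**Theorem 5 (Powers of Two).** *For $m=2$, one finite precision layer with $N=2D+4$ evaluates depth $D$. For $m=2^k$, a log-precision LRNN with $k+1$ layers and $N=O(D^2)$ does so.*

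Theorem 4 assigns $k$ bracket levels to each layer. Theorem 5 computes one binary digit per layer. The proofs are in Appendices C.2 and C.3. Combining them with Theorem 1 gives the classification.

**Corollary 1.** *Fix $m$. Log-precision LRNNs with $O(1)$ layers and state dimension polynomial in $D$ evaluate depth $D$ for all $D$ if and only if $m$ is a power of two. For every other $m$, and all $L\ge2$ and $N\ge m^4$, the largest depth that can be evaluated is $\Theta_m(L\log N)$, for both log-precision and bounded networks.*

**Discussion.** Modulo 5, a state of polynomial size requires $\Theta(D/\log D)$ layers. Powers of two are also the exceptions in Theorem 2 of Grazzi et al., where complex eigenvalues remove the limitation. For nested expressions the same boundary persists under every choice of eigenvalues.

## 5 Conclusion

We determined, up to constant factors, how much nesting an LRNN can evaluate. For moduli other than powers of two, each layer contributes a number of levels logarithmic in its state dimension. A recurrence modulo $m$ handles a linear number and is equally parallel. The arithmetic of the state can thus matter exponentially even when the transition matrices are unrestricted.

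**Limitations and Future Work.** The lower bounds concern long worst-case expressions and have large constants. They do not predict the accuracy of trained models on short benchmarks, and we do not address how to train (4). We exclude rounding inside the recurrence, which is known to change expressivity (Nowak et al., 2026; Petty et al., 2026). Theorem 3 shows that some restriction on the datatype is necessary. Two cases remain open: networks that combine unbounded counters with real decay gates, and bounded networks with unrestricted transitions for $m=4,8,\dots$

## References

* G. Arzhantseva and L. Păunescu. Linear sofic groups and algebras. *Trans. AMS*, 2017.
* E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
* J.-P. Conze and Y. Guivarc'h. Remarques sur la distalité dans les espaces vectoriels. *C. R. Acad. Sci. Paris*, 1974.
* I. Dubinin, A. Orvieto and F. Effenberger. Improved state mixing in higher-order and block diagonal linear recurrent networks. arXiv:2602.12021, 2026.
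* R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter and M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.
* A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.
* N. Hindman and D. Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, 2012.
* W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
* W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
* F. Nowak, R. Cotterell and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
* B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.
* J. Petty, W. Merrill and A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
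* Y. Sarrof, Y. Veitsman and M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.
* I. Schlag, K. Irie and J. Schmidhuber. Linear transformers are secretly fast weight programmers. *ICML*, 2021.
* M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 1961.
* M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
* J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.
* J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
* L. Valiant. Completeness classes in algebra. *STOC*, 1979.
* N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

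# Supplementary Material

Appendix A collects standard facts and three lemmas from linear algebra. Appendix B proves the lower bounds, and Appendix C gives the constructions.

## A Additional Background

### A.1 Standard Facts

**Heights** (Bombieri & Gubler, 2006, Chapter 1). The logarithmic Weil height satisfies $\mathrm{ht}(\lambda^j)=j\,\mathrm{ht}(\lambda)$ for $j\ge1$. A root of a nonzero integer polynomial has height at most the logarithm of the sum of the absolute values of the coefficients. By the theorems of Northcott and Kronecker, for every $r$ there are $\gamma_r>0$ and $e_r\ge1$ such that each nonzero algebraic number $\lambda$ of degree at most $r$ and height below $\gamma_r$ satisfies $\lambda^{e_r}=1$.

**Limits of words** (Hindman & Strauss, 2012). The ultrafilters on $\Sigma^*$ form a compact space containing $\Sigma^*$, with the associative product $\mathbf u\mathbf v=\lim_{v\to\mathbf v}\lim_{u\to\mathbf u}uv$. We call them *limit words*. If $\Sigma^*$ acts on a compact Hausdorff space by continuous maps, then $y\cdot\mathbf u=\lim_{u\to\mathbf u}y\cdot u$ extends the action and is continuous in $\mathbf u$. The closure of a subsemigroup of $\Sigma^*$ is a subsemigroup, and homomorphisms to finite groups extend continuously to it.

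**Compact semigroups** (same source). Every compact Hausdorff topological semigroup $\mathcal S$ contains an idempotent $e$ such that $e\mathcal Se$ is a compact group with identity $e$.

### A.2 Three Lemmas

The *defect* of a square matrix is the number of its eigenvalues different from 1, counted with algebraic multiplicity. For orthogonal $Z$ it equals $\operatorname{rank}(Z-I)$. A real matrix group is *distal* if all eigenvalues of all its elements have modulus one. Given a block structure, a matrix is in *normal form* if it is block upper triangular with orthogonal diagonal blocks.

**Lemma 1** (Conze & Guivarc'h, 1974). *In a suitable basis, all elements of a distal group are in normal form.*

*Proof.* Choose a composition series and consider one irreducible factor, of dimension $r$. The matrices of the group on this factor span an algebra. The form $\operatorname{tr}(ab)$ is nondegenerate on this algebra, since its radical is an ideal of nilpotent matrices and the action is faithful and irreducible. Take a basis $(g_i)$ consisting of group elements. The inequalities $|\operatorname{tr}(gg_i)|\le r$ then bound $g$ uniformly, and a bounded group preserves an inner product. ∎

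**Lemma 2.** *Let $\mathcal G$ be a set of $r\times r$ matrices. If a polynomial of degree at most $\delta$ in the matrix entries vanishes on all products of at most $\binom{r^2+\delta}{\delta}$ elements of $\mathcal G$, including the empty product, then it vanishes on all products.*

*Proof.* Let $\mathcal P_j$ be the space of polynomials of degree at most $\delta$ that vanish on products of length at most $j$. Then $F\in\mathcal P_{j+1}$ exactly when $F(I)=0$ and $F(g\,\cdot)\in\mathcal P_j$ for all $g\in\mathcal G$. The decreasing chain $(\mathcal P_j)$ is therefore constant from its first repetition, and $\dim\mathcal P_0<\binom{r^2+\delta}{\delta}$. ∎

The next lemma adapts the minimization of weighted automata (Schützenberger, 1961).

**Lemma 3.** *Let $\pi$ be a finite-dimensional real representation of a group $\Gamma$. Let $\sigma:\Gamma\to O(\rho)$ have the same nontrivial composition factors, with multiplicity. Suppose that $U_zV=I$ and that*

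$$f_z(\gamma)=U_z\pi(\gamma)V$$

*is in normal form for $z=\pm$ and all $\gamma\in\Gamma$. Then there are $\rho\times\rho$ matrices $\tilde U_\pm,\tilde V$ such that*

$$I+\tilde U_z(\sigma(\gamma)-I)\tilde V$$

*is orthogonal and agrees with the block diagonal part of $f_z(\gamma)$, up to identity blocks and a change of basis independent of $z$ and $\gamma$.*

*Proof.* Let $0=E_0\subset E_1\subset\cdots$ be the flag of the block structure. Let $M_i$ be the submodule generated by $VE_i$, and let

$$M_i^0=\{\xi\in M_i:\ U_z\pi(\gamma)\xi\in E_{i-1}\text{ for all }z,\gamma\}.$$

This is a submodule, and $M_{i-1}\subseteq M_i^0\subseteq M_i$. The maps $V$ and $U_z$ induce maps $E_i/E_{i-1}\to M_i/M_i^0\to E_i/E_{i-1}$. Inserting the action of $\gamma$ between them gives the $i$-th diagonal block of $f_z(\gamma)$.

The vectors $\pi(\gamma')Ve$, for basis vectors $e$ of block $i$, span $M_i/M_i^0$. The block-$i$ coordinates of the maps $U_z\pi(\gamma'')$ span its dual. The corresponding matrix coefficients of $\gamma$ are entries of a diagonal block of $f_z(\gamma''\gamma\gamma')$, so they are bounded by 1. Hence $\Gamma$ acts on $M_i/M_i^0$ by a bounded group, and this module is semisimple.

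By the Jordan–Hölder theorem, the nontrivial part of $\bigoplus_iM_i/M_i^0$ is a direct summand of $\sigma$. Subtracting the value at $\gamma=1$ removes the trivial part. The block diagonal part of $f_z(\gamma)$ therefore equals $I+\tilde U_z(\sigma(\gamma)-I)\tilde V$ for some possibly rectangular $\tilde U_z,\tilde V$.

These orthogonal matrices fix $\ker\tilde V$ pointwise, so they preserve its orthogonal complement, which has dimension at most $\rho$. Restrict to this complement and add an identity block to reach size $\rho$. ∎

## B Limitations of LRNNs – Proofs

### B.1 Proof of Proposition 1

The case $\rho=0$ is trivial. Suppose that no $\eta$ works. Then for every $j$ there is an instance of size $\rho_j\ge1$ in which all matrices (3) satisfy $\operatorname{rank}(Z-I)>(1-1/j)\rho_j$.

We use a standard construction for the rank metric (see Arzhantseva & Păunescu, 2017). Let $\mathcal R$ be the ring of sequences of $\rho_j\times\rho_j$ matrices, modulo the ideal of sequences with $\operatorname{rank}/\rho_j\to0$. Transposition induces an involution $*$ on $\mathcal R$, and $1\ne0$. An element is invertible exactly when $\operatorname{rank}/\rho_j\to1$. In particular, the factors of an invertible product are invertible.

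We compute in $\mathcal R$, where $Z-1$ is invertible for every $Z$ in (3). It follows that $U'_\pm$, $V'$ and $h-1$ are invertible for all $h\in\mathcal L$. Taking $h=X_z$ and $h=Y_z$ shows that $U_\pm$, $V$, $g-1$ and $g^2-1$ are invertible too.

**Claim.** *Let $h^*=h^{-1}$, and let $h-1$, $U$ and $V$ be invertible. Suppose that $t^*t=1$ for every $t=1+U(h^x-1)V$ with $x\in\mathbb Z$. Then $K=(VU)^{-1}-1$ satisfies $hKh=K$.*

To prove this, put $S=U^*U$ and $M=SK$, so that $U^*V^{-1}=S+M$. Expand $t^*t=1$, then multiply by $(V^*)^{-1}$ on the left and $V^{-1}$ on the right. This gives

$$\alpha_x:=h^{-x}Sh^x+M^*h^x+h^{-x}M=S+M^*+M.$$

The following two sequences are therefore also independent of $x$:

$$\beta_x:=\alpha_{x+1}-\alpha_xh=(h^{-1}-1)h^{-x}Sh^{x+1}+h^{-x}(h^{-1}M-Mh),$$

$$\beta_{x+1}-h^{-1}\beta_x=(h^{-1}-1)\,h^{-x-1}Sh^{x+1}\,(h-1).$$

The second shows that $S$ commutes with $h$. The first then shows that $h^{-x}(h^{-1}M-Mh)$ is independent of $x$, and hence $h^{-1}M=Mh$. Since $K=S^{-1}M$, the claim follows.

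**First level.** Fix $z$ and put $T=VU_z$, $K=T^{-1}-1$ and $\Delta=g-1$. Conjugating $X_z$ and $Y_z$ by $V$ gives

$$X=1+T\Delta,\qquad Y=1+T\Delta(g+1).$$

The claim gives $Kg=g^{-1}K$, so

$$Tg-gT=T(gK-Kg)T=T(g-g^{-1})(1-T).$$

Using $(1-T)\Delta=g-X$, we obtain

$$XY-YX=T\Delta(Tg-gT)\Delta=T\Delta T(g-g^{-1})\,(g-X).$$

Conjugating back, there is an invertible $J_z$ with

$$X_zY_z-Y_zX_z=J_z\,(V^{-1}gV-X_z). \tag{5}$$

**Second level.** Fix a sign $z'$ and put $K'=(V'U'_{z'})^{-1}-1$. By the claim, $hK'h=K'$ for all $h\in\mathcal L$. For each $z$ this gives

$$X_zY_z^{-1}K'X_zY_z^{-1}=K'=Y_z^{-1}X_zK'X_zY_z^{-1},$$

so $(X_zY_z^{-1}-Y_z^{-1}X_z)K'=0$. Multiply by $Y_z$ on the left and $Y_z^{-1}$ on the right, and use $K'Y_z^{-1}=Y_zK'$. The result is $(Y_zX_z-X_zY_z)K'=0$.

By (5), $X_zK'=V^{-1}gVK'$ for both signs $z$. Hence $(X_+^{-1}X_--1)K'=0$, which forces $K'=0$.

This holds for both choices of $z'$, so $U'_+=U'_-=(V')^{-1}$. The last element $Z$ of (3) is then equal to 1, contradicting the invertibility of $Z-1$. ∎

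### B.2 Contexts and Families

Fix a prime $p\mid m$ and write $\operatorname{val}$ for the value modulo $p$. We treat the two regimes together. In the *rational case*, we fix $n$ and $b$ as in Theorem 1, and implicit constants may depend on $L$, $N$ and $m$.

The *syntactic state* of a valid prefix records the number of open brackets and whether an operand comes next. A **context** for layer $\ell$ consists of the syntactic state and the states of layers $1,\dots,\ell-1$ after a valid prefix.

* In the rational case, the prefix has length at most $n$, and the context also records this length.
* In the bounded case, we include all limit points of contexts, and we allow limit words. The contexts form a compact space on which tokens act continuously, with invalid moves leading to an isolated dead state. A limit word in the closure of the factors, or terms, of depth at most $d$ counts as a factor, or term, of that depth. Its value is defined by continuity and respects sums and products.

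Thus a context for layer $\ell+1$ is a pair $(y,h)$, where $y$ is a context for layer $\ell$. Define

$$\mathcal H_y=\operatorname{span}\{(h,1):(y,h)\text{ is a context for layer }\ell+1\}\subseteq\mathbb R^{N+1}.$$

A word $u$ read from $y$ determines the next context $y\cdot u$ and all inputs to layer $\ell$. By (1), it induces a linear map

$$\varphi(u):\mathcal H_y\to\mathcal H_{y\cdot u}$$

that sends $(h,1)$ to $(h',1)$, where $h'$ is the new state. For a limit word, this map is a pointwise limit of linear maps on a spanning set. We have $\varphi(uv)=\varphi(v)\varphi(u)$.

A **family** at $y$ is a finite collection of words that all lead from $y$ to the same context. We say that families of some kind and of depth $d$ exist **everywhere** if one exists at every context that expects an operand and has at most $D-d$ open brackets, with all members of depth at most $d$. In the rational case, the members must have length at most some $\Lambda=b^{O(1)}$, and we consider only contexts at positions up to $n-\Lambda$.

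### B.3 Long Sums and Products

The next lemma turns a long sum into a source of group operations, including inverses. It has an additive version with $\mathbb A=\mathbb Z_p$ and a multiplicative version with $\mathbb A=\mathbb Z_p^\times$. In its statement and proof we write $\mathbb A$ additively.

**Lemma 4.** *Fix a constant $K$. Suppose that families of at most $K$ terms of depth $d$ are given everywhere. In the multiplicative version, assume that they consist of factors with nonzero values. Then families $(u_w)$ of factors of depth $d+1$ and of the following form exist everywhere.*

*For one of the given families $(v_a)$ and some linear maps $\alpha,\beta$, the maps $t_a=\beta\varphi(v_a)\alpha$ are isomorphisms $W\to W'$, where $\dim W\le N+1$. Moreover:*

1. *The **ratios** $t_a^{-1}t_{a'}$ generate a distal group.*
2. *The index $w$ ranges over the formal products of at most $K$ ratios. For fixed linear maps $P,Q$,*

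$$\varphi(u_w)=PwQ,\qquad \operatorname{val}(u_w)=\operatorname{val}(u_\emptyset)+\chi(w).$$

*Here the **weight** $\chi$ is additive on formal products, and $\chi(t_a^{-1}t_{a'})=\operatorname{val}(v_{a'})-\operatorname{val}(v_a)$.*

The weight belongs to a formal product, so two products with the same matrix may have different weights. We give the proof for sums. For products, replace $+$ by $*$ and the final digit 0 by 1, and use only factors with nonzero values.

*Proof in the rational case.* Let $\varepsilon=1/(C_1b)$ and $M_0=\lceil C_2b/\varepsilon\rceil$, for sufficiently large constants $C_1,C_2$. Let $M=(2M_0+1)^{N+1}=b^{O(1)}$. Consider the frame

$$(\ \square+\square+\cdots+\square+0\ )$$

with $M$ slots, each filled from the family given at its context. By the definition of a family, these contexts do not depend on the choices made in earlier slots.

**Making the maps invertible.** The *rank* of an interval of slots is the least rank of $\varphi$ over all its fillings. It lies in $\{1,\dots,N+1\}$ and cannot decrease on passing to a subinterval.

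Split the slots into $2M_0+1$ equal intervals. If one has larger rank than the whole, repeat inside it. After at most $N$ repetitions, we obtain an interval of some rank $r$ whose parts $I_0,\dots,I_{2M_0}$ all have rank $r$.

Fill each $I_{2i}$ so as to attain rank $r$, and let $W_i$ be the image of its map. Leave the first slot of each $I_{2i-1}$ free, and fix all other slots of the frame. A choice $a$ in the $i$-th free slot gives a map $t_{i,a}:W_{i-1}\to W_i$, by reading $I_{2i-1}I_{2i}$. This map is an isomorphism, since otherwise the whole interval would have a filling of rank less than $r$.

**Finding an almost invariant set.** We adapt the classical proof that groups of subexponential growth are amenable. Let $R_i$ be the set of pairs

$$\Big(t_{i,a_i}\cdots t_{1,a_1},\ \sum_{j\le i}\operatorname{val}(v_{j,a_j})\Big),$$

where $v_{j,a}$ denotes option $a$ in the $j$-th free slot.

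Each $W_i$ has a basis of reachable vectors $(h,1)$, and our maps send such vectors to reachable vectors. These have $O(b)$ bits. Hence $|R_i|\le2^{O(b)}$. By Cramer's rule, in these bases each $t_{i,a}$ and each matrix in $R_i$ has rational entries of $O(b)$ bits.

By the choice of $M_0$, some $i$ satisfies $|R_i|\le(1+\varepsilon)|R_{i-1}|$. Put $R=R_{i-1}$, $W=W_{i-1}$ and $t_a=t_{i,a}$. For every $a$, the injective map $(\Phi,v)\mapsto(t_a\Phi,\,v+\operatorname{val}(v_a))$ sends $R$ into $R_i$. Each of the images therefore has at most $\varepsilon|R|$ elements outside any other.

Let a formal product $w$ act by $(\Phi,v)\mapsto(w\Phi,\,v+\chi(w))$. The previous observation bounds the effect of one ratio, and the triangle inequality gives

$$|wR\setminus R|\le\varepsilon\,|w|\,|R|, \tag{6}$$

where $|w|$ is the number of ratios in $w$.

**Second item.** There are $O(1)$ formal products of length at most $K$. For large $C_1$, (6) gives a pair $(\Phi,v)\in R$ that they all map into $R$. Fill the first $i-1$ free slots so as to produce $(w\Phi,\,v+\chi(w))$, and fill the remaining free slots independently of $w$. The resulting factors $u_w$ have the required form and length $b^{O(1)}$.

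**First item.** Put $r_0=\binom{r^2+re_r}{re_r}$, and let $|w|\le r_0$. Take $j=\lceil C_0b\rceil$ for a constant $C_0$. If $C_1$ is large relative to $C_0$, then (6) gives a matrix $\Phi$ such that both $\Phi$ and $w^j\Phi$ occur in $R$.

Thus $w^j=(w^j\Phi)\Phi^{-1}$ has entries of $O(b)$ bits, with an implicit constant independent of $C_0$. Every eigenvalue $\lambda$ of the rational matrix $w$ is nonzero, has degree at most $r$, and satisfies

$$\mathrm{ht}(\lambda)=\mathrm{ht}(\lambda^j)/j=O(1/C_0).$$

For large $C_0$ this is below $\gamma_r$, so $(w^{e_r}-I)^r=0$. The ratios are closed under inversion, so Lemma 2 extends this identity to the whole group they generate. That group is therefore distal. ∎

*Proof in the bounded case.* Let $\mathcal T$ be the closure of the semigroup generated by the words "$v+$", for terms $v$ of depth at most $d$. The sum of the values of the terms extends to a continuous homomorphism $\operatorname{val}:\mathcal T\to\mathbb A$.

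Let $y_1$ be the context after the opening bracket. The compact invariant set $y_1\cdot\mathcal T$ contains a minimal nonempty closed invariant subset $\mathcal Y$. By minimality, $y\cdot\mathcal T=\mathcal Y$ for every $y\in\mathcal Y$.

Choose $y'=y_1\cdot\mathbf s\in\mathcal Y$ with $\mathbf s\in\mathcal T$, and let $(v_a)$ be the family given at $y'$. The words "$v_a+$" all lead to one point of $\mathcal Y$. Some $\mathbf r\in\mathcal T$ leads from there back to $y'$. The set

$$\mathcal S=\{(\varphi(\mathbf t),\operatorname{val}(\mathbf t)):\ \mathbf t\in\mathcal T,\ y'\cdot\mathbf t=y'\}$$

is a nonempty compact semigroup. Take an idempotent $e=(E,0)$ for which $e\mathcal Se$ is a compact group. Put $W=W'=\operatorname{im}E$ and

$$t_a=E\,\varphi(+\,\mathbf r)\,\varphi(v_a)\big|_W.$$

The $t_a$ belong to the compact group by which $e\mathcal Se$ acts on $W$. This proves the first item.

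Every formal product $w$, together with its weight, is an element of $e\mathcal Se$. It is therefore realized by some $\mathbf t_w\in\mathcal T$ that fixes $y'$. The factors $u_w=(\,\mathbf s\,\mathbf t_w\,0\,)$ prove the second item. ∎

### B.4 Proof of Theorem 1

Take $p$ odd, and fix a power of two $q>2N^2$. Let

$$k=p+q+\binom{(N+1)^2+2}{2}.$$

We use Lemma 4 with $K=2\cdot9^k$, which bounds all family sizes and product lengths below.

A **ramp** is a family of factors $(u_x)_{|x|\le k}$ such that

$$\operatorname{val}(u_x)=x,\qquad\varphi(u_x)=Pg^xQ,$$

where $g$ is a real matrix of size at most $N+1$ with all eigenvalues of modulus one. The defect of the ramp is the defect of $g$.

Suppose that the additive version of Lemma 4 gives a product $w$ of at most two ratios with $\chi(w)\ne0$. For suitable digits $c_1,c_2$, the factors

$$(\,u_{w^x}*c_1+c_2\,) \tag{7}$$

form a ramp with matrix $w$. This costs one more level of brackets.

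Fix a layer, and assume that families of two factors with different values exist everywhere, with depth $d$. We construct such families whose two members also have the same map $\varphi$.

**Step 1: a first ramp.** Apply Lemma 4 to the given pairs, and apply (7) to the ratio of the two members. This gives ramps everywhere, of depth $d+2$ and defect at most $N+1$.

**Step 2: reducing the defect.** Suppose that ramps of depth $d'$ and defect at most $\rho_0$ exist everywhere. We construct ramps of depth $d'+3$ and defect at most $(1-\eta)\rho_0$.

At each context, form the family of terms $u_x*u'_z$, for $|x|\le k$ and $z=\pm1$. Here $(u_x)$ is the ramp at that context, and $(u'_z)$ is the ramp at the context after "$u_x*$". Apply Lemma 4. Let $g$ be the matrix of the first ramp in the selected family, and let $\rho\le\rho_0$ be its defect. The selected family has ratios

$$f_z(x):=t_{0,z}^{-1}t_{x,z}=U_zg^xV,\qquad\chi(f_z(x))=zx. \tag{8}$$

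The map $V$ does not depend on $z$, because $u'_z$ is read after $u_x$.

By Lemma 1, these ratios are in normal form in some basis. This condition consists of equations of degree at most two in the entries of $g^x$. By Lemma 2, $U_zg^xV$ is in normal form for all $x\in\mathbb Z$.

The nontrivial composition factors of $x\mapsto g^x$ are those of an orthogonal matrix of size $\rho$. Lemma 3 therefore converts the block diagonal parts of (8) into $\rho\times\rho$ matrices $s_z(x)$ satisfying the first hypothesis of Proposition 1.

Let $\Gamma$ be the group generated by the four matrices $f_\pm(1),f_\pm(2)$. Taking block diagonal parts gives a representation $\sigma:\Gamma\to O(\rho)$ that sends these generators to $X_\pm,Y_\pm$. It has the same nontrivial composition factors as the defining representation of $\Gamma$.

We now have families $(u_w)$ of depth $d'+1$ everywhere, each with its own data $g,\Gamma,\sigma$. Restrict $w$ to formal products of at most $k$ of the four generators and their inverses. Form the terms $u_w*u'_z$, where $u'_z$ again comes from the ramp at the following context, and apply Lemma 4 a second time. For the selected family, the new ratios include

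$$f'_z(w):=t_{\emptyset,z}^{-1}t_{w,z}=U'_z\,w\,V',\qquad\chi(f'_z(w))=z\chi(w). \tag{9}$$

By Lemmas 1 and 2, in some basis $U'_z\gamma V'$ is in normal form for all $\gamma\in\Gamma$. Lemma 3, applied with $\sigma$, gives matrices $s'_z(h)$ satisfying the second hypothesis of Proposition 1.

Each matrix in (3) is, up to identity blocks and a change of basis, the block diagonal part of a product of at most two ratios from the second application of Lemma 4. By (8) and (9), the weight of that product lies in $\{\pm1,\pm2\}$. It is nonzero because $p$ is odd.

Proposition 1 shows that one of these products has defect at most $(1-\eta)\rho$. Applying (7) to it completes the step.

After $J=\lceil\eta^{-1}\ln(N+2)\rceil$ repetitions, we have ramps of defect zero and depth $d+2+3J$ everywhere.

**Step 3: a collision.** In a ramp of defect zero, $g$ is unipotent. Hence $g^x$ is a polynomial in $x$ of degree at most $N$.

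Choose a digit $c$ such that $-c$ is a quadratic non-residue modulo $p$. Using two consecutive ramps, form the factors

$$v_x=(\,u_x*u'_x+c\,),\qquad|x|\le k.$$

Their values $x^2+c$ are nonzero. Apply the multiplicative version of Lemma 4, and put $f(x)=t_0^{-1}t_x$. This ratio has weight $(x^2+c)/c$, and its entries are polynomials in $x$ of degree at most $2N$.

By Lemma 1, in some basis $f(x)$ is in normal form at $2k+1>4N$ integers, and hence identically in $x$. Its diagonal blocks are bounded polynomials, so they are constant. Since $f(0)=I$, the matrix $f(x)$ is upper unitriangular.

Define $\partial f(x)=f(x)^{-1}f(x+1)$. We claim that the entries on the $j$-th superdiagonal of $\partial^if$ have degree at most $2Nj-i$, where a negative degree means that they vanish. This holds for $i=0$. If it holds for $F=\partial^if$, then the $j$-th superdiagonal of $F^{-1}$ has degree at most $2Nj$. The identity

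$$\partial F(x)-I=F(x)^{-1}\big(F(x+1)-F(x)\big)$$

gives the claim for $i+1$. As $j\le N$ and $q>2N^2$, we conclude that $\partial^qf(x)=I$.

For $0\le x<p$, view $\partial^qf(x)$ as a formal product of $2^q$ ratios. The ratio $f(x+i)$ has total exponent $\pm\binom qi$, which is even for $0<i<q$. The Legendre symbol of the weight is therefore

$$\left(\frac{x^2+c}{p}\right)\left(\frac{(x+q)^2+c}{p}\right).$$

This equals $-1$ for some $x$. Otherwise, since $q$ generates $\mathbb Z_p$, all $(p+1)/2$ distinct values of $x^2+c$ would have the same Legendre symbol, whereas each symbol is taken by only $(p-1)/2$ elements.

For that $x$, the product $w=\partial^qf(x)$ has matrix $I$ and weight different from 1. Thus $u_w$ and $u_\emptyset$ have different values and the same map $\varphi$. Their depth is at most $d+3J+4$.

**Multiple Layers.** For layer 1, the digits 0 and 1 form a family everywhere, with depth zero. Two members of a family at $y$ with the same map $\varphi$ form a family at every context $(y,h)$ of the next layer. We can therefore repeat Steps 1–3 for all $L$ layers, provided that

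$$D\ge L(3J+4).$$

This follows from $D\ge CL\log(N+1)$ for a suitable absolute constant $C$.

At the initial context, we obtain two factors with different values that leave every layer in the same state. The network gives them the same output at "=".

In the rational case, these are ordinary expressions of length at most $b^{C'}$, where $C'=C'(L,N,m)$. If $b^{C'}\le n$, the construction fits within length $n$ and the network errs on one of them. This proves part 1.

In the bounded case, the output at "=" is a continuous function of the states. A correct network therefore also outputs the value of each limit factor to within $1/3$. A single output cannot be that close to two different integers, which proves part 2. ∎

### B.5 Proof of Theorem 2

Let $p$ be any prime divisor of $m$. Fix a layer, and suppose that families $(u_0,u_1)$ of factors with $\operatorname{val}(u_1)=\operatorname{val}(u_0)+1$ exist everywhere, with depth $d$. Apply the bounded case of Lemma 4 to the terms $u_x*u'_z$, for $x,z\in\{0,1\}$. In the notation of its proof,

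$$t_{x,z}=F_zG_x,\qquad G_x=\varphi(u_x)|_W,\qquad F_z=E\,\varphi(*\,u'_z+\mathbf r).$$

For a subspace of $\mathbb R^{N+1}$, let a superscript $\circ$ denote its part with last coordinate zero. Every map $\varphi$, including $E$, preserves the last coordinate and has norm at most one on these parts. The $t_{x,z}$ belong to a group of such maps, so they are isometries of $W^\circ$.

Let $\mathcal H$ be the common domain of $F_0$ and $F_1$, and put $\mathcal E=G_0W^\circ$. The contraction $F_z$ preserves norms on $\mathcal E$ and maps it onto $W^\circ$.

A contraction that preserves norms on a subspace maps the orthogonal complement to vectors orthogonal to the image of that subspace. Hence $\ker F_z$ is the orthogonal complement of $\mathcal E$ in $\mathcal H^\circ$, for both values of $z$.

The surjections $F_0$ and $F_1$ thus have the same kernel, so $F_1=TF_0$ for an invertible $T$. It follows that

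$$w=(t_{0,0}^{-1}t_{1,0})^{-1}(t_{0,1}^{-1}t_{1,1})$$

has matrix $I$. Its weight is $\operatorname{val}(u'_1)-\operatorname{val}(u'_0)=1$. The factors $u_\emptyset,u_w$ therefore satisfy our assumption for the next layer, with depth $d+1$.

Starting from the digits 0 and 1, we obtain two factors of depth at most $L$, with different values, that leave all layers in the same state. As in Appendix B.4, this is a contradiction if $D\ge L$. ∎

## C Constructions – Proofs

### C.1 Proof of Theorem 3

The state is a stack with room for $D+2$ pairs, stored with the top pair first. Initially it contains two copies of $(0,1)$, for levels $0$ and $-1$. Write $(\sigma,\pi)$ for the top pair and $(\sigma',\pi')$ for the pair below it.

| Token | Update |
|---|---|
| digit $d$ | replace the top by $(\sigma,d\pi)$ |
| $\pm$ | replace the top by $(\sigma+\pi,\pm\pi')$ |
| ( | push $(0,\pi)$ |
| ) | replace the top two pairs by $(\sigma',\sigma+\pi)$ |
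| $*$ or $=$ | none |

Pushing and popping shift coordinates, so every update is an integer matrix that depends only on the token. Comparing each rule with (2) shows that the pair of every open level $i$ satisfies

$$\sigma_i\equiv\pi_{i-1}S_i,\qquad\pi_i\equiv\pi_{i-1}P_i\pmod m,$$

where $\pi_{-1}=1$. The decoder outputs $\sigma_0+\pi_0$ modulo $m$. Without reduction, each token multiplies the largest absolute entry by at most $m$, so $O(n)$ bits suffice. ∎

### C.2 Proof of Theorem 4

The first layer counts open brackets, using $A=1$ and $B\in\{0,\pm1\}$. Every decoder passes on the token and this count.

Split the $D+1=(L-1)k$ levels into consecutive blocks of $k$. Assign the blocks to the remaining layers, innermost first. Each layer stores the $2k$ registers of its block as a one-hot vector of dimension $m^{2k}$.

By (2), a block needs outside information only when a closing bracket returns to it from the next inner block. It then needs $S_i+P_i$ for the level being closed. That token does not change $S_i$ or $P_i$, so the previous layer can supply their sum. The update is thus a map of a finite set, determined by the layer's input, and it acts on one-hot vectors by a 0–1 matrix.

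For the second statement, take $k=1$, so that each level is an automaton with $m^2$ states. Theorem 4 of Grazzi et al. (2025) implements any automaton with $s$ states by at most $2^s$ finite precision layers whose transitions have norm at most one. Apply it to each level. ∎

### C.3 Proof of Theorem 5

**Modulus two.** In Appendix C.1, change the rule for $\pm$ so that it replaces the top pair by

$$\big(\sigma+\pi,\ \pi'-2(\sigma+\pi)\big).$$

Represent the registers by the integers 0 and 1. The identity $(S+P)\bmod2=S+(1-2S)P$ shows that every rule preserves the integer equations

$$\sigma_i=\pi_{i-1}S_i,\qquad\pi_i=\pi_{i-1}(1-2S_i)P_i.$$

All entries lie in $\{0,\pm1\}$, and the answer is $\sigma_0+\pi_0$. No reduction of the state is needed.

**Modulus $2^k$.** Layer 1 counts open brackets. Layer 2 runs $D+1$ copies of the recurrence above on the digits modulo 2, and so has dimension $O(D^2)$. Copy $i$ is initialized whenever level $i$ opens and is frozen when that level closes. Its pair for level $i$ determines the lowest bits of $S_i$ and $P_i$.

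Every layer also keeps its previous state, which is a linear operation that doubles the dimension. Its decoder can therefore pass on the bits it has computed for all open registers, both before and after the current token.

For $1\le j<k$, layer $j+2$ computes bit $j$. Writing $X^{(j)}$ for bit $j$ of $X$, we have modulo 2

$$(X+Y)^{(j)}\equiv X^{(j)}+Y^{(j)}+c,\qquad (XY)^{(j)}\equiv Y^{(0)}X^{(j)}+X^{(0)}Y^{(j)}+c',$$

where $c$ and $c'$ depend only on lower bits. The second identity uses $2j\ge j+1$.

The layer stores nonnegative integers $s_i,p_i$ whose parities are $S_i^{(j)},P_i^{(j)}$. They are set to zero when level $i$ opens. By the two identities, the remaining rules of (2) take the form

$$\begin{aligned}
\text{digit}:\quad&p_i\leftarrow\alpha p_i+c,\\
\text{“}\pm\text{”}:\quad&(s_i,p_i)\leftarrow(s_i+p_i+c,\ c'),\\
\text{“)”}:\quad&p_{i-1}\leftarrow\alpha p_{i-1}+\beta(s_i+p_i)+c,\qquad(s_i,p_i)\leftarrow(0,0).
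\end{aligned}$$

The coefficients $\alpha,\beta,c,c'\in\{0,1\}$ are determined by the token and the earlier layers, so these updates have the form (1). The sum of all the $s_i$ and $p_i$ grows by at most 2 per token, and hence $O(\log n)$ bits suffice.

After layer $k+1$, all bits of $S_0$ and $P_0$ are available, and the decoder returns $S_0+P_0$ modulo $2^k$. ∎
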